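# Distributed Jacobi-Proximal ADMM with Self-Tuning Edge Penalties for Consensus Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $O(1/k)$ theorem for the distributed Jacobi-proximal ADMM is strengthened by letting each edge raise its penalty in proportion to its own multiplier. The rule needs a known convex set of diameter $D$ containing a minimizer, and the multipliers start at zero. The original upper bound is preserved, and the usual quadratic dependence of two-sided bounds on the optimal multiplier becomes linear up to a logarithm. Let $W$ bound the cost of transporting the optimal local subgradients through the network. On every connected graph with $n$ agents: (1) With a suitable initial penalty, the objective error and the Lagrangian gap are at most $29DW\ln n/k$; a smaller initial penalty costs only a logarithm. (2) In high dimension, every method built from proximal steps and linear combinations has worst-case gap $\Omega(DW/k)$. (3) If its coefficients are fixed in advance, the gap is $\Omega(DW\sqrt n/k)$ once $k$ exceeds $\sqrt n$ times the graph diameter.

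**Keywords:** consensus convex optimization; distributed Jacobi-proximal ADMM; adaptive penalty; transport cost; lower complexity bound

## 1. Introduction

This paper concerns $n\ge2$ agents that communicate along the edges of a connected graph in order to solve

$$\min_{v\in\mathbb R^m}F(v):=\sum_{i=1}^n f_i(v),\tag{1.1}$$

where the convex function $f_i:\mathbb R^m\to\mathbb R$ is private to agent $i$. Distributed versions of the alternating direction method of multipliers (ADMM) give each agent a copy $x_i$ of $v$. They minimize $f(x)=\sum_if_i(x_i)$ subject to agreement along the edges.

Building on sequential [2] and Jacobi-type [3] methods, Xiao, Deng and Xu [1] introduced a distributed Jacobi-proximal ADMM with penalty $\rho$ and damping parameter $\gamma\in(0,2]$. Their main theorem gives

$$f(y^k)-f^*\le V^0/k\tag{1.2}$$

for the average $y^k$ of the first $k$ iterates. Here $f^*=\min F$ and $V^0$ is an initial energy. Since $y^k$ is generally infeasible, (1.2) must be supplemented by a bound on disagreement. The standard argument adds a term of order $\|\lambda^*\|^2/\rho$ to $V^0$, where $\lambda^*$ is an optimal multiplier.

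Larger parameter ranges are known for proximal augmented Lagrangian and primal-dual methods [4–7], but the constants in their rates remain quadratic in the initial distance to a saddle point. The influence of the network has mainly been measured spectrally [8–10]. For $M_i$-Lipschitz functions on a known ball of diameter $D$, Scaman et al. [9] obtain after $k$ communication rounds an error of order

$$\frac Dk\Big(n\chi\sum_iM_i^2\Big)^{1/2},\tag{1.3}$$

where $\chi$ is the condition number of the gossip matrix. This is optimal for the worst graph and problem with the given parameters.

We replace these quadratic quantities by the *transport cost* $\sum_e\|\lambda_e^*\|$. For a suitable multiplier it is at most the square root in (1.3), whichever weighted Laplacian defines $\chi$, and it can be much smaller. For example, suppose that the optimal subgradients vanish except at two adjacent agents, where they have norm $M$. Then the transport cost is $M$, while the square root is at least $M\sqrt{2n\chi}$.

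The results are as follows.

(1) Suppose that a convex set of diameter $D$ containing a minimizer is known. We restrict the subproblems to this set, start the multipliers at zero, and add the rule $\rho_e\leftarrow\max\{\rho_e,\|\lambda_e\|/(4D)\}$. Then (1.2) holds with the same $V^0$. Up to an absolute constant, each term $\|\lambda_e^*\|^2/\rho$ improves to $D\|\lambda_e^*\|\ln(1+\|\lambda_e^*\|/(D\rho))$. The disagreement on every single edge is $D/k$ times a logarithmic factor.

(2) If the transport cost is at most $W$, a suitable initial penalty gives the error $O(DW\ln n/k)$ on every connected graph. In high dimension, this is optimal up to the factor $\ln n$ among methods built from proximal steps and linear combinations.

(3) For large $k$ and in high dimension, no such method with predetermined coefficients does better than $DW\sqrt n/k$ in order. Hence the gain cannot be reproduced by choosing edge weights, penalty schedules, momentum or averaging weights in advance.

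Adaptive ADMM parameters have been studied in [11–14], including penalties attached to edges or nodes. We know of no transport-cost bound for those rules. Several ideas used here come from elsewhere:

- Multiplier steps proportional to the multiplier occur in the exponential method of multipliers [15].
- Running maxima of distances serve as step sizes in [16].
- Bounds that are almost linear in the comparator are typical of parameter-free online learning [17].
- Closest in spirit, Sherman [18] obtained $\ell_\infty$–$\ell_1$ rates by weighting the primal metric with the dual variables.

Section 2 describes the algorithm, and Section 3 proves the main theorem. Section 4 gives the lower bounds, Section 5 treats an application, and Section 6 concludes.

## 2. Problem Formulation and the Self-Tuning Algorithm

Let $G=(V,E)$ be the network, with $l=|E|$ edges, degrees $d_i$ and diameter $\Delta$. For an edge $e=(i,j)$ with $i<j$, put $a_{ei}=1$, $a_{ej}=-1$ and $(Ax)_e=x_i-x_j$. Problem (1.1) is equivalent to

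$$\min_x f(x)\quad\text{subject to}\quad Ax=0.\tag{2.1}$$

**Assumption 1.** *A closed convex set $X\subseteq\mathbb R^m$ of diameter at most $D\in(0,\infty]$ contains a minimizer $v^*$ of $F$.*

Write $x^*=(v^*,\dots,v^*)$. There are subgradients $g_i\in\partial f_i(v^*)$ with zero sum. As $G$ is connected, there is therefore an *optimal multiplier*, that is, a vector $\lambda^*$ with $A^T\lambda^*\in\partial f(x^*)$. It is a vector-valued flow whose net outflow at each agent is a local subgradient. The corresponding Lagrangian gap is

$$\operatorname{Gap}(x):=f(x)-f^*-\langle\lambda^*,Ax\rangle\ge0.\tag{2.2}$$

**Algorithm 1: Jacobi-proximal ADMM with self-tuning edge penalties**

Choose $\gamma\in(0,2]$, penalties $\rho_e^0>0$, symmetric matrices $P_i^0$ and a point $x^0$. Set $\lambda^0=0$. For $k=0,1,\dots$, all agents and edges compute

$$
\begin{aligned}
x_i^{k+1}&=\arg\min_{v\in X}\ f_i(v)+\sum_{e=\{i,j\}\in E}\frac{\rho_e^k}{2}\Big\|v-x_j^k-\frac{a_{ei}\lambda_e^k}{\rho_e^k}\Big\|^2+\frac12\|v-x_i^k\|_{P_i^k}^2,\\
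\lambda_e^{k+1}&=\lambda_e^k-\gamma\rho_e^k(Ax^{k+1})_e,\\
\rho_e^{k+1}&=\max\big\{\rho_e^k,\ \|\lambda_e^{k+1}\|/(4D)\big\},\\
P_i^{k+1}&=P_i^k+\sum_{e\ni i}(\rho_e^{k+1}-\rho_e^k)I.
\end{aligned}
$$

The output is $y^k=\frac1k\sum_{t=1}^kx^t$.

**Remark 1.** An iteration needs one exchange of the vectors $x_i^{k+1}$ between neighbors. Both endpoints of an edge can then update its variables. For $X=\mathbb R^m$ and $D=\infty$ the penalties never change, and with $\rho_e^0=\rho$ we recover the algorithm of [1] started from $\lambda^0=0$.

## 3. Convergence Analysis

Let $Q^k$ be the symmetric block matrix with diagonal blocks $P_i^k$, blocks $\rho_e^kI$ in positions $(i,j)$ and $(j,i)$ for each edge $e=(i,j)$, and zero blocks elsewhere. Let $L^k$ be the weighted Laplacian, defined by $x^TL^kx=\sum_e\rho_e^k\|(Ax)_e\|^2$.

**Assumption 2.** *The matrix $Q^0$ is positive semidefinite.*

**Remark 2.** Positive definiteness is required in [1]. The choice $P_i^0=\sum_{e\ni i}\rho_e^0I$ always satisfies Assumption 2, because then $\|x\|_{Q^0}^2=\sum_{e=(i,j)}\rho_e^0\|x_i+x_j\|^2$.

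The update of $P_i$ gives

$$\|x\|_{Q^t}^2-\|x\|_{Q^{t-1}}^2=\sum_{e=(i,j)}(\rho_e^t-\rho_e^{t-1})\|x_i+x_j\|^2,\tag{3.1}$$

so every $Q^t$ is positive semidefinite. Both assumptions are in force throughout this section. Define

$$V^0=\tfrac12\|x^0-x^*\|_{Q^0}^2,\qquad \omega_e^t=\frac1{\rho_e^{t-1}}-\frac1{\rho_e^t}\ge0,$$

$$h_e(s)=\frac1\gamma\min\Big\{\frac{s^2}{\rho_e^0},\ 7Ds\ln\Big(1+\frac{s}{D\rho_e^0}\Big)\Big\},\qquad s\ge0.\tag{3.2}$$

When $D=\infty$, we set $h_e(s)=s^2/(\gamma\rho_e^0)$ and read $D^2(\rho_e^t-\rho_e^{t-1})$ as zero.

The first lemma is the usual energy estimate, with the effect of changing the penalties kept explicit.

**Lemma 1.** *Let $v\in X$, $\mathbf v=(v,\dots,v)$ and $\lambda\in\mathbb R^{ml}$. Put*

$$U^t=\frac12\|x^t-\mathbf v\|_{Q^t}^2+\sum_e\frac{\|\lambda_e^t-\lambda_e\|^2}{2\gamma\rho_e^t},\qquad R^t=\frac12\|x^t-x^{t-1}\|_{Q^{t-1}}^2+\Big(1-\frac\gamma2\Big)\|x^t\|_{L^{t-1}}^2.$$

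*Then, for $t\ge1$,*

$$
\begin{aligned}
&f(x^t)-F(v)-\langle\lambda,Ax^t\rangle+R^t\\
&\qquad\le U^{t-1}-U^t+\sum_e\Big[2D^2(\rho_e^t-\rho_e^{t-1})-\frac{\omega_e^t}{2\gamma}\|\lambda_e^t-\lambda_e\|^2\Big].
\end{aligned}\tag{3.3}
$$

**Proof.** Let $\iota$ be the indicator function of $X^n$. The optimality conditions of the subproblems read

$$A^T\lambda^{t-1}-L^{t-1}x^t-Q^{t-1}(x^t-x^{t-1})\in\partial(f+\iota)(x^t).\tag{3.4}$$

Since $A\mathbf v=0$, the subgradient inequality at $\mathbf v$ gives

$$f(x^t)-F(v)-\langle\lambda,Ax^t\rangle\le\langle\lambda^{t-1}-\lambda,Ax^t\rangle-\|x^t\|_{L^{t-1}}^2-\langle Q^{t-1}(x^t-x^{t-1}),x^t-\mathbf v\rangle.$$

By the multiplier update, the first term on the right equals

$$\sum_e\frac{\|\lambda_e^{t-1}-\lambda_e\|^2-\|\lambda_e^t-\lambda_e\|^2}{2\gamma\rho_e^{t-1}}+\frac\gamma2\|x^t\|_{L^{t-1}}^2.$$

The last term, including its sign, equals

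$$\tfrac12\big(\|x^{t-1}-\mathbf v\|_{Q^{t-1}}^2-\|x^t-\mathbf v\|_{Q^{t-1}}^2-\|x^t-x^{t-1}\|_{Q^{t-1}}^2\big).$$

It remains to replace $\rho^{t-1}$ and $Q^{t-1}$ by $\rho^t$ and $Q^t$ in the terms that form $U^t$. For the multipliers, this produces the terms containing $\omega_e^t$. For the primal term, use (3.1) and $\|x_i^t+x_j^t-2v\|\le2D$. □

Thus raising a penalty adds primal energy and removes dual energy. The next lemma shows that half of the amount removed pays for the addition. The other half, together with the remaining dual energy, controls the disagreement on the edge.

**Lemma 2.** *For $e=(i,j)$ and $k\ge1$, put*

$$\mathcal E_e^k=\frac1{4\gamma}\Big(\frac{\|\lambda_e^k\|^2}{\rho_e^k}+\sum_{t=1}^k\omega_e^t\|\lambda_e^t\|^2\Big).$$

*Then, for all $t\ge1$ and $s\ge0$,*

$$2D^2(\rho_e^t-\rho_e^{t-1})\le\frac{\omega_e^t}{4\gamma}\|\lambda_e^t\|^2,\tag{3.5}$$

$$ks\|y_i^k-y_j^k\|\le\mathcal E_e^k+h_e(s).\tag{3.6}$$

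*If $D<\infty$, then also*

$$k\|y_i^k-y_j^k\|\le\frac D\gamma\Big(4+5\ln\frac{\rho_e^k}{\rho_e^0}\Big).\tag{3.7}$$

**Proof.** Drop the index $e$, and write $\ell_t=\|\lambda^t\|$ and $q_t=\rho^t/\rho^{t-1}$. Summation by parts and $\lambda^0=0$ give

$$-\gamma k(y_i^k-y_j^k)=\sum_{t=1}^k\frac{\lambda^t-\lambda^{t-1}}{\rho^{t-1}}=\frac{\lambda^k}{\rho^k}+\sum_{t=1}^k\omega^t\lambda^t.\tag{3.8}$$

With $\psi(\ell)=s\ell-\ell^2/4$, it follows that

$$\gamma\big(ks\|y_i^k-y_j^k\|-\mathcal E^k\big)\le Z:=\frac{\psi(\ell_k)}{\rho^k}+\sum_{t=1}^k\omega^t\psi(\ell_t).$$

We have $\psi\le s^2$, and the weights add up to $1/\rho^0$. Hence $Z\le s^2/\rho^0$. This settles the case $D=\infty$.

Let $D<\infty$. The penalty rule ensures $\ell_t\le4D\rho^t$, with equality whenever $\omega^t>0$. Since $\|x_i^t-x_j^t\|\le D$, we also have $\ell_t\le(4+\gamma)D\rho^{t-1}$. Therefore $1\le q_t\le3/2$. On this interval $4(q-1)\le5\ln q$, so

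$$\omega^t\ell_t=4D(q_t-1)\le5D\ln q_t,\qquad \omega^t\ell_t^2=16D^2q_t(\rho^t-\rho^{t-1}).\tag{3.9}$$

The second relation and $\gamma\le2$ give (3.5). The first relation and (3.8) give (3.7).

Put $z=s/(D\rho^0)$. A term $\omega^t\psi(\ell_t)$ can be positive only if $4D\rho^t=\ell_t<4s$, that is, only if $\rho^t<z\rho^0$. The indices with $\rho^t<z\rho^0$ form an initial segment, because $\rho^t$ is nondecreasing. Using $\psi(\ell)\le s\ell$ and (3.9) on this segment, we obtain

$$Z\le Ds\big(4+5\ln\max\{z,1\}\big).$$

We already know that $Z\le Dsz$. Now $z\le7\ln(1+z)$ for $0\le z\le20$, and $4+5\ln z\le7\ln z$ for $z\ge20$. Thus $Z\le7Ds\ln(1+z)$, which completes the proof of (3.6). □

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\gamma\le2$, and let $y^k$ be the output of Algorithm 1. For every $k\ge1$, and simultaneously for all numbers $s_e\ge0$,*

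$$f(y^k)-f^*+\sum_{e=(i,j)}s_e\|y_i^k-y_j^k\|\le\frac1k\Big(V^0+\sum_eh_e(s_e)\Big).\tag{3.10}$$

*For any optimal multiplier $\lambda^*$, put $\Theta=V^0+\sum_eh_e(2\|\lambda_e^*\|)$. Then*

$$\max\Big\{|f(y^k)-f^*|,\ \operatorname{Gap}(y^k),\ \sum_{e=(i,j)}\|\lambda_e^*\|\,\|y_i^k-y_j^k\|\Big\}\le\frac\Theta k.\tag{3.11}$$

*If $D<\infty$, then $\sum_e(\rho_e^k-\rho_e^0)\le\Theta/D^2$, and every edge $e=(i,j)$ satisfies*

$$\|y_i^k-y_j^k\|\le\frac D{\gamma k}\Big[4+5\ln\Big(1+\frac{\Theta}{D^2\rho_e^0}\Big)\Big].\tag{3.12}$$

**Proof.** Apply Lemma 1 with $v=v^*$ and $\lambda=0$, so that $U^0=V^0$. By (3.5), the bracket in (3.3) is at most $-\omega_e^t\|\lambda_e^t\|^2/(4\gamma)$. Sum over $t$, and use $R^t\ge0$, $Q^k\succeq0$ and Jensen's inequality. The result is

$$k\big(f(y^k)-f^*\big)+\sum_e\mathcal E_e^k\le V^0.\tag{3.13}$$

Together with (3.6), this proves (3.10).

Let $\sigma$ denote the last quantity in the maximum in (3.11). Taking $s_e=2\|\lambda_e^*\|$ in (3.10) gives $f(y^k)-f^*+2\sigma\le\Theta/k$. By (2.2),

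$$0\le\operatorname{Gap}(y^k)\le f(y^k)-f^*+\sigma.$$

These two relations imply (3.11).

Finally, (3.13), the inequality $f(y^k)-f^*\ge-\sigma$ and (3.6) yield

$$\sum_e\mathcal E_e^k\le V^0+k\sigma\le V^0+\frac12\sum_e\big(\mathcal E_e^k+h_e(2\|\lambda_e^*\|)\big).$$

Hence $\sum_e\mathcal E_e^k\le2\Theta$. By (3.5), $\mathcal E_e^k\ge2D^2(\rho_e^k-\rho_e^0)$, which bounds the penalties. Inserting that bound in (3.7) gives (3.12). □

**Remark 3.** For $s=0$, (3.10) is the upper bound in [1, Theorem 1], with the same constant. That theorem also asserts $f(y^k)\ge f^*$, which fails in general. Take two agents with $f_1(v)=\frac12(v-1)^2$, $f_2(v)=\frac12(v+1)^2$, $\rho=1$, $P_i=2$ and a zero start. Then $y^1=(\frac14,-\frac14)$ and $f(y^1)=\frac9{16}<1=f^*$. Estimate (3.11) supplies a valid lower bound.

By the *standard setting* we mean

$$X=\{v:\|v\|\le D/2\},\quad D<\infty,\quad x^0=0,\quad\gamma=1,\quad\rho_e^0=\rho,\quad P_i^0=\rho d_iI.$$

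In this setting $V^0=2\rho l\|v^*\|^2\le\rho lD^2/2$.

**Corollary 1.** *In the standard setting, suppose that $\sum_e\|\lambda_e^*\|\le W$ with $W>0$, and that $\rho=W/(\kappa Dl)$ for some $\kappa\ge1$. Then*

$$\Theta\le DW(29\ln n+14\ln\kappa).$$

*For $\kappa=1$, the three errors in (3.11) are at most $29DW\ln n/k$, and every edge has disagreement $O(D\ln n/k)$ with an absolute constant.*

**Proof.** We have $V^0\le DW/2\le DW\ln n$ and $\sum_eh_e(2\|\lambda_e^*\|)\le14DW\ln(1+2\kappa l)$. Now use $1+2\kappa l\le\kappa n^2$, and apply (3.11) and (3.12). □

So $W$ need not be known accurately: an initial penalty that is too small by a factor $\kappa$ costs only $\ln\kappa$. The next corollary bounds the original objective $F$ at a single point.

**Corollary 2.** *Let $D<\infty$ and $\rho_e^0=\rho$, and let each $f_i$ be $M_i$-Lipschitz on $X$. Then*

$$F(v)-f^*\le\frac1k\Big[V^0+\frac{7DT}\gamma\ln\Big(1+\frac T{D\rho}\Big)\Big]$$

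*holds in each of the following cases:*

*(a) $v=y_j^k$ for any agent $j$, and $T=\sum_iM_i\operatorname{dist}_G(i,j)$.*

*(b) $v=\frac1n\sum_iy_i^k$ and $T=(\frac12n\chi\sum_iM_i^2)^{1/2}$. Here $\chi$ is the ratio of the largest to the second smallest eigenvalue of the Laplacian $L_w$, for any edge weights $w_e\ge0$ that keep $G$ connected.*

**Proof.** By (3.10), it suffices to find $s_e\ge0$ with $\sum_es_e\le T$ and

$$\sum_iM_i\|y_i^k-v\|\le\sum_es_e\|(Ay^k)_e\|.$$

In case (a), join every agent $i$ to $j$ by a shortest path, and let $s_e$ be the sum of the $M_i$ whose paths use $e$.

In case (b), the left side equals $\sum_i\langle g_i,y_i^k-v\rangle$ for some vectors with $\|g_i\|\le M_i$. After subtracting their mean, we have $\sum_ig_i=0$ and $\|g\|^2\le\sum_iM_i^2$, and the left side equals $\langle g,y^k\rangle$. Put $\phi=(L_w^+\otimes I)g$ and $\lambda_e=w_e(A\phi)_e$. Then $A^T\lambda=g$. The Cauchy–Schwarz inequality and $2\sum_ew_e=\operatorname{tr}L_w$ give

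$$\sum_e\|\lambda_e\|\le\Big(\sum_ew_e\Big)^{1/2}\langle g,\phi\rangle^{1/2}\le\sqrt{n\chi/2}\,\|g\|.\tag{3.14}$$

Take $s_e=\|\lambda_e\|$. □

**Remark 4.** With a small initial penalty, part (b) recovers (1.3), up to a logarithm, for the best weighting of the graph. The algorithm never computes that weighting. Applied to the optimal subgradients, (3.14) also proves the comparison of the transport cost with (1.3) made in Section 1.

**Corollary 3.** *If $D<\infty$ and $0<\gamma<2$, then all the sequences $x_i^k$ converge to a common minimizer of $F$.*

**Proof.** Call $(v,\lambda)$, with $v\in X$, a saddle pair if $f(x)-F(v)\ge\langle\lambda,Ax\rangle$ on $X^n$. One such pair is $(v^*,\lambda^*)$. The penalty increments are summable by Theorem 1. Hence (3.3) shows that $U^t$ converges for every saddle pair and that $\sum_tR^t<\infty$. Thus $\lambda^t$ is bounded and $Ax^t\to0$.

The matrix $Q^t+L^t$ is block diagonal and at least $(\min_e\rho_e^0)I$, since $P_i^t\succeq0$. Therefore $x^t-x^{t-1}\to0$. By (3.4), any cluster point $(\mathbf v,\lambda)$ of the bounded sequence $(x^t,\lambda^t)$ yields a saddle pair, so $v$ minimizes $F$. For this pair, $U^t$ has limit zero. Together with $Ax^t\to0$, this gives $x^t\to\mathbf v$. □

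## 4. Lower Complexity Bounds

Fix a connected graph $G$ and finite numbers $D,W>0$. Let $\mathcal P(D,W)$ consist of the problems (1.1), in any dimension, together with a minimizer and an optimal multiplier satisfying

$$\|v^*\|\le D/2,\qquad\sum_e\|\lambda_e^*\|\le W.$$

In a *proximal span method*, each agent initially stores only the zero vector. In every round it performs finitely many operations of two kinds: it forms a linear combination of stored vectors, or it applies $\operatorname{prox}_{tf_i}$, with some $t>0$, to a stored vector. It then sends any of its vectors to its neighbors. After $k$ rounds, it outputs a linear combination $y_i$ of its stored vectors.

The operations and scalars may depend on the problem in any way. If they depend only on $(G,m,k,D,W)$, the method is called *oblivious*.

The algorithm of [1], with scalar proximal matrices, a zero start and parameters chosen in advance, is oblivious. So are its variants with predetermined edge weights, penalty schedules, momentum, anchoring, Chebyshev gossip or weighted averaging.

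Algorithm 1 in the standard setting is a proximal span method that is not oblivious. Indeed, the Lagrange multiplier of the ball constraint turns each subproblem into an unconstrained proximal step with problem-dependent scalars.

We use two elementary facts. First, if $C$ is a subspace and $v\in C$, the subdifferential of $K\operatorname{dist}(\cdot,C)$ at $v$ is $\{g\in C^\perp:\|g\|\le K\}$. Second, with $g=A^T\lambda^*$, the gap is the sum of the nonnegative terms $f_i(y_i)-f_i(v^*)-\langle g_i,y_i-v^*\rangle$. Consequently, if $f_a$ is $\mu$-strongly convex, then

$$\operatorname{Gap}(y)\ge\frac\mu2\|y_a-v^*\|^2.\tag{4.1}$$

The first bound adapts the chain construction used in [9,19,20] to the present class.

**Theorem 2.** *For every connected graph and every $k\ge1$, there is a problem in $\mathcal P(D,W)$, of dimension $2k$, on which every $k$-round proximal span method satisfies*

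$$\operatorname{Gap}(y)\ge\frac{DW}{16k}.$$

**Proof.** Let $a,b$ be adjacent agents, and put $m=2k$, $\eta=D/(2\sqrt m)$ and $\mu=2W/(mD)$. Let $C_a$ be the subspace defined by $v_p=v_{p+1}$ for even $p$, and let $C_b$ be defined by the same equations for odd $p$, where $1\le p<m$. Set

$$f_a(v)=W\operatorname{dist}(v,C_a)+\frac\mu2\|v\|^2-\mu m\eta v_1,\qquad f_b(v)=W\operatorname{dist}(v,C_b).$$

All other functions are zero.

Let $v^*=(\eta,\dots,\eta)$, which has norm $D/2$. With $\mathbf e_p$ denoting the coordinate vectors,

$$\mu m\eta\,\mathbf e_1-\mu v^*=\sum_{p=1}^{m-1}\mu\eta(m-p)(\mathbf e_p-\mathbf e_{p+1}).$$

The even terms add up to a vector $\xi_a\in C_a^\perp$, and the odd terms to a vector $\xi_b\in C_b^\perp$. Both have norm at most $\mu\eta m^{3/2}=W$. Hence $-\xi_b\in\partial f_a(v^*)$ and $\xi_b\in\partial f_b(v^*)$. Sending $\xi_b$ across the edge between $a$ and $b$ shows that the problem lies in $\mathcal P(D,W)$.

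Let $H_q$ be the span of $\mathbf e_1,\dots,\mathbf e_q$. Changing the signs of all coordinates beyond $q$ preserves $f_a$ for odd $q$, and preserves $f_b$ for even $q$. Proximal points are unique, so the respective proximal maps preserve $H_q$.

It follows that if all stored vectors lie in $H_q$ before a round, they lie in $H_{q+1}$ after it. Thus $y_a\in H_k$, and (4.1) gives $\operatorname{Gap}(y)\ge\mu k\eta^2/2=DW/(16k)$. □

The second bound shows that adaptivity is necessary for Corollary 1. It encodes the Boolean OR function in a consensus problem and uses the polynomial method of Nisan and Szegedy [21]. Polynomial arguments for oblivious optimization methods also appear in [22].

**Theorem 3.** *For every connected graph, every $k\ge1$ and every $k$-round oblivious method, there is a problem in $\mathcal P(D,W)$, of dimension at most $18k^2/n+1$, on which*

$$\operatorname{Gap}(y)\ge\frac{DW\sqrt n}{320\,(k+\Delta\sqrt n)}.$$

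**Proof.** Two-color a spanning tree, and let $J$ be a largest color class. Then $|J|\ge n/2$, and each agent of $J$ has a neighbor outside $J$. Fix $a\notin J$, and put

$$m=\Big\lfloor\frac{9k^2}{|J|}\Big\rfloor+1,\qquad N=m|J|>9k^2,\qquad\theta=\frac{W}{5(k/\sqrt n+\Delta)},\qquad\mu=\frac{2\theta}D.$$

Let $u=(1,\dots,1)/\sqrt m$. For an array of bits $b=(b_{ip})\in\{0,1\}^{J\times\{1,\dots,m\}}$, define

$$C_i=\{v:\ v_p=0\text{ whenever }b_{ip}=1\}\quad(i\in J),\qquad C_i=\mathbb Ru\quad(i\notin J).$$

Let $f_i=K\operatorname{dist}(\cdot,C_i)$, and add the term $\frac\mu2\|v-\frac D2u\|^2$ to $f_a$. The constant $K\ge\theta\sqrt m$ is chosen below.

*Step 1: every such problem lies in $\mathcal P(D,W)$.* If $b=0$, then $v^*=\frac D2u$ and $\lambda^*=0$ are optimal.

Otherwise, choose $(i,p)$ with $b_{ip}=1$, and a neighbor $j\notin J$ of $i$. Consider the vectors

$$\theta\sqrt m\,\mathbf e_p\in C_i^\perp,\qquad\theta(u-\sqrt m\,\mathbf e_p)\in C_j^\perp,\qquad-\theta u.$$

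At the origin, the first two are subgradients of the distance terms of $i$ and $j$, and the third is the gradient of the quadratic term. Their sum is zero, so $v^*=0$.

A corresponding flow sends $\theta\sqrt m\,\mathbf e_p$ from $i$ to $j$, and $\theta u$ from $j$ to $a$ along a shortest path. Since $\sqrt m\le\sqrt{18}\,k/\sqrt n+1$, its cost is at most $\theta(\sqrt m+\Delta)\le W$.

*Step 2: the output is a polynomial in $b$ of degree at most $k$.* First run the method with each distance term replaced by the indicator of $C_i$. For $i\notin J$, the proximal maps are affine and independent of $b$. For $i\in J$, they all equal

$$\Pi_i=I-\operatorname{diag}(b_{i1},\dots,b_{im}).$$

Since $\Pi_i^2=\Pi_i$, every vector that such an agent computes within one round has the form $v+\Pi_iv'$. Here $v$ and $v'$ are fixed linear combinations of the vectors it held at the start of the round. Each round therefore raises the degree in $b$ by at most one.

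For finite $K$, the proximal point of $tK\operatorname{dist}(\cdot,C)$ at $v$ is the projection onto $C$ whenever $tK\ge\operatorname{dist}(v,C)$. The same applies to $f_a$ after completing the square. There are finitely many arrays $b$ and finitely many proximal calls, and the scalars do not depend on $K$. For $K$ large enough, the actual runs thus coincide with the runs just described.

*Step 3: a small gap is impossible.* Suppose that $\operatorname{Gap}(y)\le\mu D^2/128$ for every $b$. By (4.1), $\|y_a-v^*\|\le D/8$. Hence $\frac2D\langle y_a,u\rangle$ is within $1/4$ of $1$ when $b=0$, and within $1/4$ of $0$ otherwise.

Draw the bits independently, each equal to $1$ with probability $q$, and let $\pi(q)$ be the expectation of $\frac2D\langle y_a,u\rangle$. By Step 2, $\pi$ is a polynomial of degree at most $k$, and

$$|\pi(q)-(1-q)^N|\le\tfrac14\qquad(0\le q\le1).$$

Markov's inequality states that $\max_{[0,1]}|r'|\le2k^2\max_{[0,1]}|r|$ for real polynomials $r$ of degree at most $k$. Applied to $\pi-\frac12$, it gives $|\pi'|\le\frac32k^2$ on $[0,1]$. Therefore

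$$\frac13<\frac12-\exp(-2)\le\pi(0)-\pi(2/N)\le\frac{3k^2}N<\frac13,$$

which is a contradiction. So for some $b$ the gap exceeds $\mu D^2/128=\theta D/64$, the asserted bound. □

**Remark 5.** For $k\ge\Delta\sqrt n$, Corollary 1 and Theorem 3 separate Algorithm 1 from all oblivious methods by a factor of order $\sqrt n/\ln n$, on every connected graph. The constants have not been optimized. In this range of $k$, Theorem 3 has the right order when $l=O(n)$. Indeed, the fixed-penalty case of (3.10), with $\gamma=1$ and $P_i=\rho d_iI$, bounds the gap by $(\rho lD^2/2+W^2/\rho)/k$. For the best $\rho$, this equals $DW\sqrt{2l}/k$.

## 5. Application to a Logistic Regression Problem

For regularized problems, the set $X$ is often available without inspecting the data. In the logistic model considered in [1], agent $i$ holds $n_i$ of the $N$ samples $(w_{ip},c_{ip})$, with labels $c_{ip}=\pm1$, and

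$$f_i(v)=\frac1{2n}\|v\|^2+\frac1N\sum_{p=1}^{n_i}\varphi(c_{ip}w_{ip}^Tv),\qquad\varphi(t)=\ln(1+\exp(-t)).$$

Since $\frac12\|v^*\|^2\le F(0)\le1$, the standard setting applies with $D=2\sqrt2$.

Suppose that $\|w_{ip}\|\le B$. Then $f_i$ is Lipschitz on $X$ with constant $M_i=\sqrt2/n+Bn_i/N$, and these constants add up to $M=\sqrt2+B$. Choose $\rho=M/(Dn^2)$, so that $V^0\le DM/4$. Corollary 2(a), with $T\le M\Delta$ and $1+\Delta n^2\le n^3$, gives

$$\max_j\big(F(y_j^k)-f^*\big)\le\frac{22\,DM\Delta\ln n}{k}.$$

This bound holds at every agent, and the choice of $\rho$ uses no information about the graph other than $n$. The argument needs only that $\varphi$ is convex, nonnegative and $1$-Lipschitz, with $\varphi(0)\le1$. It therefore also covers the nonsmooth hinge loss.

## 6. Conclusions

Given a bounded convex set containing a minimizer, a local penalty rule preserves the upper bound of [1] and makes the two-sided error almost linear in the transport cost. On the class $\mathcal P(D,W)$ and on every connected graph, the resulting rate is $O(DW\ln n/k)$. All proximal span methods have worst-case gap $\Omega(DW/k)$, and oblivious ones have worst-case gap $\Omega(DW\sqrt n/k)$ for $k\ge\Delta\sqrt n$.

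Two questions are not settled here: whether the logarithm can be removed with one subproblem per round, and whether a comparable bound is possible without knowing $D$. The results are theoretical, and no numerical experiments are reported.
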